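\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\prf}{\noindent{\bf Proof. }}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}

\begin{document}

\begin{center}
\large
{\bf MULTIPLIERS OF SIZE-INDEPENDENT DEGREE FOR THE CAUCHY RADIUS OF MATRIX POLYNOMIALS}
\vskip 0.5cm
\normalsize
Claude. Autonomous unpublished manuscript
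\vskip 0.5cm
\end{center}

\begin{abstract}
Let $P$ be a complex monic $m\times m$ matrix polynomial of degree $n$ with spectral radius $r>0$.
For the $1$-, $2$-, and $\infty$-norms and every integer $s\geq1$, we show that there exist a left and a right
multiplier of degree $O(ns)$, independently of $m$, that together bring the Cauchy radius of $P$ below $5^{1/s}r$.
When the eigenvalues are simple and nonzero and satisfy a gap condition, the Cauchy radius can be made equal to $r$.
In contrast, for $m,n\geq2$, one-sided multiples of $P$ of degree at most $m(n-1)$ guarantee no finite ratio to $r$
in any norm. The underlying result is that two complex monic matrix polynomials of degree $n$ with the same Smith
form are connected by unimodular transformations that, along with their inverses, have degree at most $7(n-1)$.
The constant $7$ cannot be replaced by one smaller than $2$.
\vskip 0.15cm
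{\bf AMS(MOS) subject classification :} 15A21, 15A42, 30C15, 47A56, 65F15
\end{abstract}

\section{Introduction}
\label{introduction}

Cauchy's bound of 1829 on the zeros of a polynomial (\cite{Cauchy}) was carried over to matrix polynomials
in~\cite{BNS}, \cite{HT}, and~\cite{MelmanPellet}. Let $P(z)=Iz^{n}+A_{n-1}z^{n-1}+\dots+A_{0}$ be a \emph{monic}
matrix polynomial with complex $m\times m$ coefficients and $n\geq1$. Its eigenvalues are the zeros of $\det P$, and
the largest of their moduli is its \emph{spectral radius} $r[P]$. The bound is $r[P]\leq\rho[P]$, where the
\emph{Cauchy radius} $\rho[P]$ is the positive root $x$ of
\begin{equation}
\label{cauchyeq}
\|A_{n-1}\|x^{-1}+\|A_{n-2}\|x^{-2}+\dots+\|A_{0}\|x^{-n}=1 \; ,
\end{equation}
and $\rho[Iz^{n}]=0$. Since the left-hand side of~(\ref{cauchyeq}) decreases with $x$, comparing it with $1$ decides on
which side of $x$ the Cauchy radius lies. All matrix norms in this paper are submultiplicative with $\|I\|=1$. A norm is
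\emph{axis-oriented} if $\|\diag(d_{1},\dots,d_{m})\|=\max_{i}|d_{i}|$, as is true for the $1$-, $2$-, and $\infty$-norms.

If $S$ and $T$ are monic matrix polynomials, then $\rho[SPT]$ is also an upper bound on $r[P]$, and it can be a
better one. Rahman and Schmeisser (\cite[Theorem~8.3.1]{RS}) found a multiplier that never increases the Cauchy radius
of a scalar polynomial. Melman extended it to matrix polynomials in~\cite{MelmanRS} and found three more such
multipliers in~\cite{Melman}. Each has a left and a right version, and it is suggested in~\cite{Melman} that they be
applied repeatedly, possibly alternating between the two sides. For linear polynomials, repetition leads to Gelfand's
formula (\cite{MelmanComp}), which for a nilpotent $m\times m$ Jordan block gives no improvement before the degree
reaches $m$. As $m$ can be in the thousands while $n=2$, the question arises whether multipliers of low degree can
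produce a tight bound at all.

Our purpose is to show that they can, provided both sides are used. We obtain the following results.
\begin{itemize}
\item
For an axis-oriented norm, every integer $s\geq1$, and every monic $P$ with $r[P]>0$, there are monic $S$ and $T$ of
degrees $(2s+6)n$ and $7n$ such that $\rho[SPT]<5^{1/s}r[P]$ (Theorem~\ref{Theorem_TwoSided}). Neither $m$ nor the
conditioning of the eigenvalues appears in this statement. For $n\geq2$, the rate $1+O(1/s)$ is optimal.
\item
If, in addition, the eigenvalues are simple and nonzero, and at most $m/2$ of them exceed $5^{-1/s}r[P]$ in modulus,
then multipliers of degree $O(ns)$ make Cauchy's bound exact: $\rho[SPT]=r[P]$ (Theorem~\ref{Theorem_Exact}).
\item
For $m,n\geq2$, the ratio of the Cauchy radius to $r[P]$ can be arbitrarily large for all monic one-sided multiples of
$P$ of degree at most $m(n-1)$ and all norms simultaneously. This happens even for polynomials whose bound is made exact
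by two multipliers of degrees $18n$ and $15n$ (Theorem~\ref{Theorem_OneSided}).
\end{itemize}

The first two results rest on a theorem about equivalence of matrix polynomials. A square matrix polynomial is
\emph{regular} if its determinant is not the zero polynomial, and \emph{unimodular} if its determinant is a nonzero
constant. Two regular polynomials $P$ and $Q$ of the same size have the same Smith form, i.e., the same finite
eigenvalues with the same partial multiplicities, exactly when $Q=UPV$ with $U$ and $V$ unimodular (\cite{GLR}).
The classical construction of $U$ and $V$ passes through the Smith form, whose degree is generically $mn$, and so it
gives degree bounds that grow with $m$. We prove that, for monic $P$ and $Q$ of degree $n$, all of $U$, $V$, $U^{-1}$,
and $V^{-1}$ can be chosen of degree at most $7(n-1)$ (Theorem~\ref{Theorem_Equivalence}). For $n=1$, this is the
classical fact that $Iz-A$ and $Iz-B$ are equivalent only if $A$ and $B$ are similar.

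For $n\geq2$, we know of no earlier bound that is independent of $m$. The closest work concerns reduction to simpler
forms. Triangular forms of the same degree were obtained in~\cite{GLR} and~\cite{TTZ}. In~\cite{NTTZ} they are
computed by transforming an $mn\times mn$ linearization, which bypasses the unimodular transformations. The low-degree
filters of~\cite{GLPPZ} connect isospectral quadratics by a relation of the form $SP=QT$, but they need not be
unimodular, and such a relation does not turn a multiple of $P$ into $Q$.

Section~\ref{equivalence} contains the equivalence theorem. We apply it to two-sided multipliers in
Section~\ref{twosided}, where Pellet's theorem is also treated, and we consider one-sided multipliers in
Section~\ref{onesided}.

\section{Unimodular transformations of low degree}
\label{equivalence}

Our transformations will be products of factors $I+N(z)$ with $N(z)^{2}=0$, whose inverses $I-N(z)$ have the same
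degree. The following lemma supplies enough of these factors. The subspaces in its proof are familiar from the four
subspace problem (\cite{GP}). That each individual matrix of trace zero is a sum of four square-zero matrices was shown
in~\cite{WW}.

\begin{lemma}
\label{Lemma_Four}
For every $m\geq1$ there are linear subspaces $\cN_{1},\dots,\cN_{4}$ of $\C^{m\times m}$ whose sum is the space of
matrices of trace zero, and such that $XY=0$ whenever $X$ and $Y$ lie in the same $\cN_{i}$.
\end{lemma}
\prf
With $e_{1},\dots,e_{m}$ the standard basis of $\C^{m}$, define
\begin{align*}
E_{1}&=\spn\{e_{j}: j \text{ odd}\} \; , & E_{3}&=\spn\{e_{j}+e_{j+1}: j \text{ odd},\ j<m\} \; , \\
E_{2}&=\spn\{e_{j}: j \text{ even}\} \; , & E_{4}&=\spn\{e_{j}+e_{j+1}: j \text{ even},\ j<m\} \; .
\end{align*}
We first show by induction on $m$ that a matrix $A$ leaving all four subspaces invariant is a multiple of $I$. This is
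clear for $m=1$. For $m\geq2$, the subspace $E=E_{2}+E_{4}=\spn\{e_{2},\dots,e_{m}\}$ is invariant. So are
$E_{2}$, $E_{1}\cap E$, $E_{4}$, and $E_{3}\cap E$, which are the four subspaces built in the same way from the basis
$e_{2},\dots,e_{m}$. Hence $A=\alpha I$ on $E$ for some $\alpha$. The vector
$(A-\alpha I)e_{1}=(A-\alpha I)(e_{1}+e_{2})$ then lies in $E_{1}\cap E_{3}=\{0\}$, so that $A=\alpha I$.

Now set $\cN_{i}=\{X:\range X\subseteq E_{i}\subseteq\ker X\}$. Products within $\cN_{i}$ vanish, and its elements
therefore have trace zero. Suppose that $\tr(AX)=0$ for all $X\in\cN_{1}+\dots+\cN_{4}$. Taking $X=xy^{T}$, where
$x\in E_{i}$ and $y^{T}$ annihilates $E_{i}$, gives $y^{T}Ax=0$. This means that $A$ leaves every $E_{i}$ invariant, so
it is a multiple of $I$. Consequently, the sum of the $\cN_{i}$ has dimension $m^{2}-1$. \qed

\vskip 0.25cm
We can now prove the theorem on which the rest of the paper depends.

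\begin{theorem}
\label{Theorem_Equivalence}
Let $n\geq1$, and let $F$ and $G$ be regular complex $m\times m$ matrix polynomials of degree at most $n$ with the same
Smith form. Then the following holds.
\newline {\bf (1)} There are unimodular $U$ and $V$ such that $G=UFV$, where $U$ and $U^{-1}$ have degree at most $7(n-1)$.
\newline {\bf (2)} If $F(0)=G(0)=I$, then there are unimodular $U$ and $V$ such that $G=UFV$ and $U(0)=V(0)=I$, where
$U$ and $U^{-1}$ have degree at most $7n$.
\newline {\bf (3)} In both cases, if the leading coefficient of $F$ is nonsingular, then
$\deg V\leq\deg U^{-1}+\deg G-\deg F$. If $F$ and $G$ both have degree $n$ and nonsingular leading coefficients, then
$V$ and $V^{-1}$ satisfy the bound stated for $U$ and $U^{-1}$.
\end{theorem}
\prf
We prove (1) and (2) together, setting $\delta=0$ for (1) and $\delta=1$ for (2). Let $\chi=\det F$, of which $\det G$
is a nonzero constant multiple. If $\chi$ is constant, we take $U=I$ and $V=F^{-1}G$. Otherwise, we work modulo $\chi$,
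in the finite-dimensional complex algebras
\[
\cA=\C[z]/(\chi) \qquad \text{and} \qquad \cM=\cA^{m\times m} \; ,
\]
using the same letter for a matrix polynomial and for its class in $\cM$. The element $z^{\delta}$ is invertible in
$\cA$, because $\chi(0)=1$ when $\delta=1$. Define the complex vector spaces
\[
L_{F}=F\cA^{m} \; , \qquad \cB_{F}=\{B\in\cM: BL_{F}\subseteq L_{F}\} \; ,
\]
and, with $\cN_{i}$ as in Lemma~\ref{Lemma_Four}, the spaces of matrix polynomials
\[
\cP_{i}=\Bigl\{z^{\delta}\sum_{j=0}^{n-1}X_{j}z^{j}\;:\;X_{0},\dots,X_{n-1}\in\cN_{i}\Bigr\} \qquad (i=1,\dots,4) \; .
\]
The product of any two elements of the same $\cP_{i}$ is zero. Consider the polynomial map
$\Phi_{F}:\cP_{1}\times\dots\times\cP_{4}\times\cB_{F}\to\cM$ given by
\[
\Phi_{F}(N_{1},N_{2},N_{3},N_{4},B)=(I+N_{1})(I+N_{2})(I+N_{3})(I+N_{4})B \; .
\]

We claim that its derivative at $(0,0,0,0,I)$, namely,
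\[
(N_{1},N_{2},N_{3},N_{4},B)\mapsto N_{1}+N_{2}+N_{3}+N_{4}+B \; ,
\]
is surjective. Any element of $\cM$ can be written as $z^{\delta}Y$ with $Y$ a matrix polynomial. Let $H$ be the
polynomial part of the rational matrix $F^{-1}Y$. Then $Y-FH=F(F^{-1}Y-H)$ is a polynomial that is $O(|z|^{n-1})$ at
infinity, so its degree is at most $n-1$. With $\tau=\tr(Y-FH)/m$, we therefore have
\[
z^{\delta}Y=z^{\delta}(FH+\tau I)+z^{\delta}Y_{0} \; ,
\]
where $\deg Y_{0}\leq n-1$ and all the coefficients of $Y_{0}$ have trace zero. The first term lies in $\cB_{F}$, since
$FH$ maps all of $\cA^{m}$ into $L_{F}$ and scalar polynomials leave $L_{F}$ invariant. The second lies in
$\cP_{1}+\dots+\cP_{4}$ by Lemma~\ref{Lemma_Four}. This proves the claim.

It follows that the image of $\Phi_{F}$ has nonempty interior and is therefore Zariski dense in $\cM$. By Chevalley's
theorem, the image of a polynomial map contains a nonempty Zariski open subset of its Zariski closure. The image of
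$\Phi_{F}$ thus contains a nonempty Zariski open subset of $\cM$. The same is true for the map $\Phi_{G}$, defined
analogously with $L_{G}=G\cA^{m}$ and $\cB_{G}$.

Since the Smith forms agree, $G=U_{0}FV_{0}$ for some unimodular $U_{0}$ and $V_{0}$, of whatever degree, and then
$U_{0}L_{F}=L_{G}$. Right multiplication by $U_{0}$ is a linear automorphism of $\cM$, and the invertible elements of
$\cM$ form a nonempty Zariski open set. Finitely many nonempty Zariski open subsets of a complex vector space have a
common point. Hence there is an invertible $Z\in\cM$ such that
\[
Z=W_{F}B_{F}=W_{G}B_{G}U_{0} \; ,
\]
where $B_{F}\in\cB_{F}$, $B_{G}\in\cB_{G}$, and
\[
W_{F}=(I+N_{1})\cdots(I+N_{4}) \; , \qquad W_{G}=(I+N_{1}')\cdots(I+N_{4}') \; , \qquad N_{i},N_{i}'\in\cP_{i} \; .
\]
As $Z$ is invertible, so are $B_{F}$ and $B_{G}$. Comparing dimensions gives $B_{F}L_{F}=L_{F}$ and $B_{G}L_{G}=L_{G}$,
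so that
\begin{equation}
\label{meet}
W_{F}L_{F}=ZL_{F}=W_{G}B_{G}L_{G}=W_{G}L_{G} \; .
\end{equation}
We now define the unimodular matrix polynomial $U=W_{G}^{-1}W_{F}$. Because $N_{1}'N_{1}=0$,
\[
U=(I-N_{4}')(I-N_{3}')(I-N_{2}')(I+N_{1}-N_{1}')(I+N_{2})(I+N_{3})(I+N_{4}) \; .
\]
Each of the seven factors has the form $I+N$ with $N^{2}=0$ and $\deg N\leq n-1+\delta$. Both $U$ and $U^{-1}$
therefore have degree at most $7(n-1+\delta)$.

By~(\ref{meet}), $UL_{F}=L_{G}$, so that $G=UFV_{1}+\chi V_{2}$ for some matrix polynomials $V_{1}$ and $V_{2}$. Since
$\chi I=UF\adj(F)U^{-1}$, we obtain $G=UFV$ with $V=V_{1}+\adj(F)U^{-1}V_{2}$. Taking determinants shows that $V$ is
unimodular. When $\delta=1$, we have $U(0)=I$, and setting $z=0$ in $G=UFV$ yields $V(0)=I$.

Finally, if the leading coefficient of $F$ is nonsingular, then $\deg(FV)=\deg F+\deg V$. Part (3) follows from
$FV=U^{-1}G$ and, in the same way, from $GV^{-1}=UF$. \qed

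\vskip 0.25cm
We will combine this with the following known result: \emph{every complex monic matrix polynomial has the same Smith
form as a monic upper triangular one of the same size and degree} (\cite{GLR}, \cite{TTZ}; see also
\cite[Theorem~3.1]{ADHM}). Recall that an eigenvalue is \emph{semisimple} if its nonzero partial multiplicities all
equal one.

\begin{corollary}
\label{Corollary_Triangular}
For every complex monic matrix polynomial $P$ of degree $n$ there are unimodular $U$ and $V$, with $U$, $V$, $U^{-1}$,
and $V^{-1}$ of degree at most $7(n-1)$, such that $UPV$ is monic, upper triangular, and of degree $n$. If all the
eigenvalues of $P$ are semisimple, then $UPV$ can be taken to be diagonal.
\end{corollary}
\prf
The first statement follows from the result just quoted and Theorem~\ref{Theorem_Equivalence}. For the second, list the
$mn$ eigenvalues with equal ones adjacent, and distribute them cyclically as zeros over $m$ monic diagonal entries. A
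semisimple eigenvalue has multiplicity at most $m$, so that no entry receives it twice. The resulting diagonal
polynomial has the Smith form of $P$, and Theorem~\ref{Theorem_Equivalence} applies again. \qed

\vskip 0.25cm
\noindent {\bf Remarks.}
\begin{itemize}
\item
For $n=2$, the corollary says that a semisimple second-order system with any number of degrees of freedom can be
decoupled over $\C$ by differential operators of order at most seven, whose inverses are operators of the same kind.
\item
Some condition is needed to bound the degrees on both sides. If $J$ is the nilpotent $m\times m$ Jordan block and
$U(I-zJ)V=I$, then $VU=(I-zJ)^{-1}$ has degree $m-1$.
\item
Intersecting two dense sets is a standard device in the theory of algebraic groups (\cite[Chapter~I]{Borel}). Products
of a size-independent number of block elementary matrices were used over finite rings in~\cite{Kassabov}.
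\end{itemize}

To see how sharp the theorem is, we use the description of monic polynomials by standard pairs (\cite{GLR}). For a
monic $P$ of degree $k$, let $C(P)$ be the $mk\times mk$ companion matrix, with identity blocks on the superdiagonal and
last block row $-[A_{0}\;\cdots\;A_{k-1}]$. The sizes of its Jordan blocks are the nonzero partial multiplicities of $P$.
Given an $mk\times mk$ matrix $J$, let $\cI(J)$ be the set of those $P$ for which $C(P)$ is similar to $J$. A
nonsingular $O$ satisfies $C(P)=OJO^{-1}$ if and only if, for some $X\in\C^{m\times mk}$,
\begin{equation}
\label{pair}
O=\begin{pmatrix} X \\ XJ \\ \vdots \\ XJ^{k-1} \end{pmatrix} \qquad \text{and} \qquad
[A_{0}\;\cdots\;A_{k-1}]=-XJ^{k}O^{-1} \; .
\end{equation}
We denote this polynomial by $P_{X,J}$. Thus $\cI(J)$ is the image under $X\mapsto P_{X,J}$ of the Zariski open set where
$\det O\neq0$. Moreover, $P_{X,J}=P_{X',J}$ exactly when $X'=XK$ for a nonsingular $K$ commuting with $J$. If $\cI(J)$ is
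not empty, it follows that
\begin{equation}
\label{dimension}
\dim\cI(J)=m^{2}k-\dim\{K:KJ=JK\} \; .
\end{equation}

\begin{proposition}
\label{Proposition_Degree}
Let $n\geq2$ and $m>2n$. There are monic $m\times m$ polynomials $F$ and $G$ of degree $n$ with the same Smith form such
that $\max\{\deg U,\deg U^{-1}\}\geq2(n-1)$ whenever $G=UFV$ with $U$ and $V$ unimodular.
\end{proposition}
\prf
Let $\cU_{d}$ be the constructible set of unimodular $U$ for which $U$ and $U^{-1}$ have degree at most $d$. We claim that
$\dim\cU_{d}\leq m^{2}+m^{2}d/2$. This is clear for $d=0$. For $d\geq1$, $U$ is determined by $U(0)$ and the monic
polynomial $R(z)=z^{d}U(0)^{-1}U(1/z)$ of degree $d$. As $z^{2d}R(z)^{-1}$ is a polynomial, $C(R)$ is nilpotent with
Jordan blocks of size at most $2d$. If $\nu_{i}$ is the number of blocks of size at least $i$, then
$\nu_{1}+\dots+\nu_{2d}=md$, and by Frobenius's formula the matrices commuting with $C(R)$ form a space of dimension
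$\nu_{1}^{2}+\dots+\nu_{2d}^{2}\geq m^{2}d/2$. Only finitely many Jordan forms occur, so that the claim follows
from~(\ref{dimension}).

Now fix a monic $F$ of degree $n$ with $mn$ distinct eigenvalues. By~(\ref{dimension}), the set $\cI(C(F))$ has dimension
$m^{2}n-mn$. A given $U$ produces at most one $G=UFV$ in this set, because two of them would differ by a polynomial right
factor that is monic of degree zero. The constructible set of such pairs $(U,G)$ with $U\in\cU_{d}$ therefore has
dimension at most $\dim\cU_{d}$. If every $G\in\cI(C(F))$ occurs in such a pair, then
$m^{2}n-mn\leq m^{2}+m^{2}d/2$, i.e., $d\geq2(n-1)-2n/m$. This is false for $d=2(n-1)-1$. \qed

\section{Two-sided multipliers for matrix polynomials}
\label{twosided}

Reversing the order of the coefficients turns the transformations of Theorem~\ref{Theorem_Equivalence} into monic
multipliers, which bring any monic matrix polynomial arbitrarily close to a diagonal one.

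\begin{lemma}
\label{Lemma_Diagonal}
Let $P$ be a monic $m\times m$ matrix polynomial of degree $n$.
\newline {\bf (1)} If $Q$ is monic of degree $n$ with the same Smith form as $P$, and $c$ is not an eigenvalue of $P$,
then there are monic $S$ and $T$ of degree $7n$ such that $S(z)P(z)T(z)=(z-c)^{14n}Q(z)$.
\newline {\bf (2)} There are monic scalar polynomials $p_{1},\dots,p_{m}$ of degree $n$ with product $\det P$ such that
$z^{14n}\diag(p_{1},\dots,p_{m})$ is a coefficientwise limit of products $SPT$, with $S$ and $T$ monic of degree $7n$.
\end{lemma}
\prf
The polynomials $F(w)=w^{n}P(c+1/w)$ and $G(w)=w^{n}Q(c+1/w)$ satisfy $F(0)=G(0)=I$, and their leading coefficients
$P(c)$ and $Q(c)$ are nonsingular. Their partial multiplicities at $w\neq0$ are those of $P$ and $Q$ at $c+1/w$ (see,
e.g., \cite{MMMM}), so that they have the same Smith form. With $U$ and $V$ from parts (2) and (3) of
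Theorem~\ref{Theorem_Equivalence}, part (1) holds for
\[
S(z)=(z-c)^{7n}\,U\!\left(\frac{1}{z-c}\right) \qquad \text{and} \qquad
T(z)=(z-c)^{7n}\,V\!\left(\frac{1}{z-c}\right) \; .
\]

For part (2), choose $Q$ upper triangular, with diagonal entries $p_{1},\dots,p_{m}$. For $\eta\neq0$, let
$Q_{\eta}=K^{-1}QK$ with $K=\diag(\eta,\eta^{2},\dots,\eta^{m})$, which multiplies the $(i,j)$ entry of $Q$ by
$\eta^{j-i}$. Apply part (1) to $Q_{\eta}$, and let $\eta$ and $c$ tend to zero, with $c$ avoiding the eigenvalues of
$P$. \qed

\vskip 0.25cm
The Cauchy radius of a diagonal polynomial can exceed those of all its entries, because different entries may determine
the norms of different coefficients. We therefore need scalar multiples whose coefficients have a common majorant. They
are obtained from two classical tools: Graeffe's raising of the zeros to a power, and truncation of the reciprocal power
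series, as in Tur\'an's method (\cite{Turan}).

\begin{lemma}
\label{Lemma_Scalar}
For positive integers $n$ and $s$, there are numbers $\beta_{1},\dots,\beta_{2ns}\geq0$ with sum less than $2/5$ and the
following property. If $x>0$, then every monic scalar polynomial $p$ of degree at most $n$ with all its zeros in
$|z|\leq5^{-1/s}x$ divides a polynomial
\[
q(z)=z^{2ns}+\sum_{j=1}^{2ns}b_{j}z^{2ns-j} \qquad \text{with} \qquad |b_{j}|\leq\beta_{j}x^{j} \quad (1\leq j\leq2ns) \; .
\]
\end{lemma}
\prf
After scaling $z$ and multiplying $p$ by a power of $z$, we may assume that $x=1$ and that $p$ has $n$ zeros
$\lambda_{1},\dots,\lambda_{n}$. Let $f(w)=\prod_{i=1}^{n}(1-\lambda_{i}^{s}w)$ and $1/f(w)=\sum_{j\geq0}h_{j}w^{j}$. Then
\[
g(w)=f(w)\sum_{j=0}^{n}h_{j}w^{j}=1-f(w)\sum_{j>n}h_{j}w^{j}
\]
is a polynomial of degree at most $2n$ with $g(0)=1$. Since $|\lambda_{i}^{s}|\leq1/5$, the moduli of the coefficients of
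$g-1$ are bounded by the coefficients of
\[
\varphi(w)=\left(1+\frac{w}{5}\right)^{n}\sum_{j>n}\binom{n+j-1}{j}\left(\frac{w}{5}\right)^{j} \; .
\]
This series does not depend on $p$, and
\[
\varphi(1)\leq\left(\frac65\right)^{n}\left(\frac25\right)^{n+1}\sum_{j\geq0}\binom{n+j-1}{j}2^{-j}
=\frac25\left(\frac{24}{25}\right)^{n}<\frac25 \; .
\]
The monic polynomial $q(z)=z^{2ns}g(z^{-s})$ is divisible by $\prod_{i}(z^{s}-\lambda_{i}^{s})$ and, therefore, by $p$. We
let $\beta_{js}$ be the coefficient of $w^{j}$ in $\varphi$ for $1\leq j\leq2n$, and set the other $\beta_{j}$ equal to
zero. \qed

\vskip 0.25cm
The following theorem is our main bound. It makes no assumption on the eigenstructure of $P$.

\begin{theorem}
\label{Theorem_TwoSided}
Let $P$ be a complex monic matrix polynomial of degree $n$ and of any size, let the norm be axis-oriented, and let $s$
be a positive integer. If $r[P]>0$, then there are monic matrix polynomials $S$ and $T$ of degrees $(2s+6)n$ and $7n$,
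respectively, such that
\[
r[P]\leq\rho[SPT]<5^{1/s}\,r[P] \; .
\]
If $r[P]=0$, then multipliers of these degrees make $\rho[SPT]$ arbitrarily small.
\end{theorem}
\prf
The lower bound is Cauchy's, since $\det P$ divides $\det(SPT)$. Let $x=5^{1/s}r[P]$ if $r[P]>0$, and let $x$ be any
positive number otherwise. The zeros of the polynomials $p_{i}$ in Lemma~\ref{Lemma_Diagonal} are eigenvalues of $P$, so
that Lemma~\ref{Lemma_Scalar} provides a multiple $q_{i}$ of each $p_{i}$. The polynomial
$D=\diag(q_{1}/p_{1},\dots,q_{m}/p_{m})$ is monic of degree $(2s-1)n$. With $N=(2s+14)n$, we have
\[
D(z)\,z^{14n}\diag(p_{1},\dots,p_{m})=z^{14n}\diag(q_{1},\dots,q_{m})=Iz^{N}+\sum_{j=1}^{N}B_{j}z^{N-j} \; ,
\]
and, as the norm is axis-oriented,
\[
\sum_{j=1}^{N}\|B_{j}\|x^{-j}\leq\sum_{j=1}^{2ns}\beta_{j}<1 \; .
\]
This strict inequality survives small changes in the $B_{j}$. By Lemma~\ref{Lemma_Diagonal}, it therefore holds for the
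coefficients of $DS_{0}PT$ for some monic $S_{0}$ and $T$ of degree $7n$. With $S=DS_{0}$, this means that
$\rho[SPT]<x$. \qed

\vskip 0.25cm
The rate at which the bound approaches $r[P]$ cannot be improved by more than a constant factor.

\begin{proposition}
\label{Proposition_Rate}
Let $n\geq2$ and $P(z)=(z-1)^{n}I$. If $S$ and $T$ are monic and $N=\deg(SPT)$, then $\rho[SPT]\geq e^{(n-1)/N}$ for every
matrix norm. For the degrees in Theorem~\ref{Theorem_TwoSided}, this is at least $e^{1/(4s+28)}\,r[P]$.
\end{proposition}
\prf
Write $SPT=Iz^{N}+\sum_{j<N}B_{j}z^{j}$ and $b_{j}=\tr(B_{j})/m$. Then $|b_{j}|\leq\|B_{j}\|$, since a matrix norm bounds
the modulus of every eigenvalue. The scalar polynomial $z^{N}+\sum_{j<N}b_{j}z^{j}$ is divisible by $(z-1)^{n}$.
Applying $(z\,d/dz)^{n-1}$ to it at $z=1$ gives $N^{n-1}+\sum_{j<N}b_{j}j^{n-1}=0$. Using $t\leq e^{t-1}$, we obtain
\[
1\leq\sum_{j<N}\|B_{j}\|\left(\frac{j}{N}\right)^{n-1}\leq\sum_{j<N}\|B_{j}\|\left(e^{(n-1)/N}\right)^{j-N} \; ,
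\]
which is the first assertion. The second follows from $N=(2s+14)n$ and $n-1\geq n/2$. \qed

\vskip 0.25cm
In this example all the eigenvalues have the same modulus. When the largest ones are separated from the rest, each of
them can be given a diagonal entry of its own, and Cauchy's bound becomes exact.

\begin{theorem}
\label{Theorem_Exact}
Let $P$ be a complex monic $m\times m$ matrix polynomial of degree $n$, with $m\geq2$, whose eigenvalues are nonzero,
semisimple, and of multiplicity at most $m/2$. Let $s$ be a positive integer such that at most $m/2$ eigenvalues, counted
with multiplicity, have modulus greater than $5^{-1/s}r[P]$. Then there are monic matrix polynomials $S$ and $T$ of
degrees $(4s+14)n$ and $15n$, respectively, such that
\[
\rho[SPT]=r[P]
\]
for every axis-oriented norm.
\end{theorem}
\prf
Set $r=r[P]$, let $\lambda_{1},\dots,\lambda_{k}$ be the eigenvalues of modulus greater than $5^{-1/s}r$, and define
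$p_{i}(z)=z-\lambda_{i}$ for $i\leq k$. List the other $mn-k$ eigenvalues with equal ones adjacent, and distribute them
cyclically as zeros over monic polynomials $p_{k+1},\dots,p_{m}$. Since $m-k\geq m/2$, every $p_{i}$ has simple zeros and
degree $n_{i}\leq2n$. Consequently,
\[
F(w)=w^{n}P(1/w) \qquad \text{and} \qquad G(w)=\diag\bigl(w^{n_{1}}p_{1}(1/w),\dots,w^{n_{m}}p_{m}(1/w)\bigr)
\]
have the same Smith form. Furthermore, $F(0)=G(0)=I$, and $F$ has degree $n$ with nonsingular leading coefficient $P(0)$.
Theorem~\ref{Theorem_Equivalence}, with $2n$ in place of $n$, gives $G=UFV$ with $U(0)=V(0)=I$, $\deg U\leq14n$, and
$\deg V\leq14n+2n-n=15n$. The monic polynomials $S_{0}(z)=z^{14n}U(1/z)$ and $T(z)=z^{15n}V(1/z)$ then satisfy
\[
S_{0}PT=\diag\bigl(z^{30n-n_{1}}p_{1},\dots,z^{30n-n_{m}}p_{m}\bigr) \; .
\]

Take the numbers $\beta_{1},\dots,\beta_{4ns}$ from Lemma~\ref{Lemma_Scalar}, with $2n$ in place of $n$, and increase
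$\beta_{1}$ until their sum equals $1$. For $i>k$, let $q_{i}$ be the multiple of $p_{i}$ given by that lemma with $x=r$.
For $i\leq k$, define
\[
q_{i}(z)=z^{4ns}-\sum_{j=1}^{4ns}\beta_{j}\lambda_{i}^{j}z^{4ns-j} \; ,
\]
which vanishes at $\lambda_{i}$ and is therefore a multiple of $p_{i}$. For every $i$ and every $j\geq1$, the coefficient
of $z^{4ns-j}$ in $q_{i}$ has modulus at most $\beta_{j}r^{j}$. Now
\[
S=\diag\bigl(z^{n_{1}}q_{1}/p_{1},\dots,z^{n_{m}}q_{m}/p_{m}\bigr)\,S_{0}
\]
is monic of degree $(4s+14)n$, and $SPT=z^{30n}\diag(q_{1},\dots,q_{m})$. For this product, the left-hand side
of~(\ref{cauchyeq}) at $x=r$ is at most $\sum_{j}\beta_{j}=1$. Hence $\rho[SPT]\leq r$, and the opposite inequality is
Cauchy's bound. \qed

\vskip 0.25cm
The same method applies to the matrix version of Pellet's theorem (\cite{BNS}, \cite{MelmanPellet}). According to that
theorem, if $B_{k}$ is nonsingular and
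\begin{equation}
\label{pellet}
\|B_{k}^{-1}\|^{-1}x^{k}>\sum_{j\neq k}\|B_{j}\|x^{j}
\end{equation}
for some $x>0$, then $\sum_{j}B_{j}z^{j}$ has no eigenvalues on $|z|=x$ and exactly $km$ inside this circle. The
inequality can fail even for a circle that is far from all the eigenvalues, but multipliers always restore it.

\begin{theorem}
\label{Theorem_Pellet}
Let $P$ be a complex monic matrix polynomial of degree $n$ without eigenvalues in $5^{-1/s}x<|z|<5^{1/s}x$, where $x>0$
and $s$ is a positive integer, and let the norm be axis-oriented. Then there are a regular $S$ of degree at most
$(4s+6)n$ and a monic $T$ of degree $7n$ such that the coefficients of $SPT$ satisfy~(\ref{pellet}) with $k=(2s+14)n$.
\end{theorem}
\prf
By scaling, we may assume that $x=1$. Factor each $p_{i}$ of Lemma~\ref{Lemma_Diagonal} according to whether its zeros lie
inside or outside the unit circle. Apply Lemma~\ref{Lemma_Scalar} to the first factor, and also to the monic polynomial
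whose zeros are the reciprocals of those of the second. This shows that $p_{i}$ divides a polynomial
\[
q_{i}(z)=z^{2ns}\Bigl(1+\sum_{j=1}^{2ns}b_{ij}z^{-j}\Bigr)\Bigl(1+\sum_{j=1}^{2ns}b_{ij}'z^{j}\Bigr) \; ,
\qquad |b_{ij}|,\,|b_{ij}'|\leq\beta_{j} \; .
\]
The coefficients of $z^{14n}\diag(q_{1},\dots,q_{m})=\sum_{j}B_{j}z^{j}$ therefore satisfy
\[
\|B_{k}-I\|+\sum_{j\neq k}\|B_{j}\|\leq\left(\frac75\right)^{2}-1<1 \; .
\]
With $D=\diag(q_{1}/p_{1},\dots,q_{m}/p_{m})$, of degree at most $(4s-1)n$, Lemma~\ref{Lemma_Diagonal} shows that the
left-hand side remains less than $1$ for some product $DS_{0}PT$, where $S_{0}$ and $T$ are monic of degree $7n$. Its
coefficient $B_{k}$ is then nonsingular with $\|B_{k}^{-1}\|^{-1}\geq1-\|B_{k}-I\|$, and~(\ref{pellet}) follows for
$S=DS_{0}$. \qed

\vskip 0.25cm
\noindent {\bf Remarks.}
\begin{itemize}
\item
For $m\geq2$, Theorem~\ref{Theorem_Exact} applies with some $s$ to every $P$ whose $mn$ eigenvalues have distinct nonzero
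moduli, and therefore to almost every $P$. With the eigenvalues ordered by decreasing modulus, $s$ depends only on the
ratio $|\lambda_{\lfloor m/2\rfloor+1}/\lambda_{1}|$.
\item
A polynomial with a nonsingular leading coefficient is covered after multiplication by the inverse of that coefficient.
\item
These are existence results, describing what multipliers can achieve. Unlike the multipliers of~\cite{Melman}, ours
depend on the Smith form of $P$, and we do not give an efficient way to compute them. Their coefficients may be large,
and they may be complex when $P$ is real. Example~1 below shows that multipliers with these properties cannot, in general,
have coefficients that are polynomials in those of $P$.
\end{itemize}

\section{One-sided multipliers for matrix polynomials}
\label{onesided}

Nothing like Theorem~\ref{Theorem_TwoSided} is true when only one side is used, not even if the norm is chosen to suit
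the polynomial.

\begin{theorem}
\label{Theorem_OneSided}
Let $m,n\geq2$ and $\gamma>0$. There is a monic $m\times m$ matrix polynomial $P$ of degree $n$ with simple nonzero
eigenvalues for which the following holds.
\newline {\bf (1)} For every matrix norm and every monic $S$ with $\deg(SP)\leq m(n-1)$, both $\rho[SP]$ and $\rho[PS]$
exceed $\gamma\,r[P]$.
\newline {\bf (2)} There are monic $S$ and $T$ of degrees $18n$ and $15n$ such that $\rho[SPT]=r[P]$ for every
axis-oriented norm.
\end{theorem}
\prf
Set $\nu=m(n-1)$. For a monic $P$ of degree $n$, define the $m\times mn$ matrices
$M_{j}(P)=[I\;0\;\cdots\;0]\,C(P)^{j}$. With $A_{n}=I$, the form of $C(P)$ gives $\sum_{j=0}^{n}A_{j}M_{i+j}(P)=0$ for
all $i\geq0$. Therefore,
\begin{equation}
\label{annihilate}
\sum_{j}B_{j}M_{j}(P)=0 \qquad \text{whenever} \qquad \sum_{j}B_{j}z^{j}=S(z)P(z) \; .
\end{equation}

We first find a polynomial $P_{0}$ with $r[P_{0}]=0$ such that
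\begin{equation}
\label{ranks}
\rank M_{\nu}(P_{0})=m \qquad \text{and} \qquad \rank M_{\nu}(P_{0}^{T})=m \; .
\end{equation}
Let $J$ and $J_{m}$ be the nilpotent Jordan blocks of sizes $mn$ and $m$. The set $\cI(J)$ is not empty: it contains
$Iz^{n}-J_{m}$, which has determinant $z^{mn}$ and rank $m-1$ at $z=0$. By~(\ref{pair}),
$M_{\nu}(P_{X,J})=XJ^{\nu}O^{-1}$. Since $J^{\nu}$ has rank $m$, the first condition in~(\ref{ranks}) holds for $P_{X,J}$
on a nonempty Zariski open set of matrices $X$. The second condition is also Zariski open on the set where $\det O\neq0$.
It is satisfied for some $X$, because transposition preserves the Smith form and so maps $\cI(J)$ onto itself. Hence
there is an $X_{0}$ for which $P_{0}=P_{X_{0},J}$ satisfies both.

By continuity, there are a neighborhood $\Omega$ of $P_{0}$ among the monic polynomials of degree $n$ and a number
$\kappa\geq1$ with the following property. For each $P\in\Omega$, the matrix $M_{\nu}(P)$ has a right inverse $Y$ with
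$\|M_{j}(P)Y\|_{2}\leq\kappa$ for $0\leq j<\nu$, and the same is true for $P^{T}$.

Let $P\in\Omega$, and let $SP$ be monic of degree at most $\nu$. Multiplication by a power of $z$ does not change the
Cauchy radius, so we may assume that $SP=Iz^{\nu}+\sum_{j<\nu}B_{j}z^{j}$. From~(\ref{annihilate}) we obtain
\begin{equation}
\label{identity}
I=-\sum_{j<\nu}B_{j}M_{j}(P)Y \; .
\end{equation}
Given any matrix norm, $|v|=\|ve_{1}^{T}\|$ defines a vector norm with $|Bv|\leq\|B\|\,|v|$. Let $u$ maximize $|u|$ on the
Euclidean unit sphere, so that $|v|\leq|u|\,\|v\|_{2}$ for all $v$. Applying~(\ref{identity}) to $u$ yields
\[
|u|\leq\sum_{j<\nu}\|B_{j}\|\,|M_{j}(P)Yu|\leq\kappa\,|u|\sum_{j<\nu}\|B_{j}\| \; .
\]
Since $\kappa\geq1$, it follows that $\sum_{j<\nu}\|B_{j}\|\kappa^{\nu-j}\geq1$, i.e., $\rho[SP]\geq1/\kappa$. The same
argument for $S^{T}P^{T}$ and the matrix norm $B\mapsto\|B^{T}\|$ gives $\rho[PS]\geq1/\kappa$. The number $\kappa$
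depends neither on $S$ nor on the norm.

Finally, for small $\varepsilon>0$, let
\[
J_{\varepsilon}=J+\varepsilon\diag\bigl(1,6^{-1},\dots,6^{-(mn-1)}\bigr) \qquad \text{and} \qquad
P=P_{X_{0},J_{\varepsilon}} \; .
\]
As $\varepsilon\to0$, this polynomial is defined and tends to $P_{0}$. Its eigenvalues are the diagonal entries of
$J_{\varepsilon}$, so that $r[P]=\varepsilon$. Part (1) holds as soon as $P\in\Omega$ and $\varepsilon<1/(\gamma\kappa)$.
The eigenvalues are simple and nonzero, and only one exceeds $r[P]/5$, so that part (2) is Theorem~\ref{Theorem_Exact}
with $s=1$. \qed

\vskip 0.25cm
\noindent {\bf Remarks.}
\begin{itemize}
\item
The threshold $m(n-1)$ is of the right order. The multiple $\adj(P)P=(\det P)I$ has degree $mn$, and comparing its
coefficients with those of $(z+r[P])^{mn}$ bounds its Cauchy radius by $r[P]/(2^{1/(mn)}-1)$.
\item
Since the norm in part (1) is arbitrary, a constant similarity transformation does not help either. Part (1) applies in
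particular to any sequence of left multipliers from~\cite{MelmanRS} and~\cite{Melman}, and to any sequence of right ones,
as long as the degree of the product is at most $m(n-1)$.
\end{itemize}

We conclude with an example in which the multipliers can be written down explicitly.
\vskip 0.25cm

\noindent {\bf Example 1.}
Let $m=2h$ with $h\geq2$, let $J$ be the nilpotent $h\times h$ Jordan block, and use the $1$-, $2$-, or $\infty$-norm. Set
\[
P(z)=Iz-M \qquad \text{with} \qquad M=\begin{pmatrix} 0 & I \\ J & 0 \end{pmatrix} \; .
\]
Then $r[P]=0$, while $\|M^{j}\|=1$ for $0\leq j<m$. If $SP=Iz^{N}+\sum_{j<N}B_{j}z^{j}$, then
$M^{N}=-\sum_{j<N}B_{j}M^{j}$. For $N<m$, this forces $\sum_{j<N}\|B_{j}\|\geq1$, i.e., $\rho[SP]\geq1=\rho[P]$. The same
holds for right multiples. It also holds for two-sided multiples when the coefficients of the multipliers are polynomials
in $M$, since all the factors then commute. Such multipliers achieve nothing before the degree reaches $m$, however the
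sides are alternated.

Now let $K=\diag(1,\varepsilon^{2},\dots,\varepsilon^{2h-2})$ with $\varepsilon>0$, so that $K^{-1}JK=\varepsilon^{2}J$,
and define the monic linear polynomials
\[
R_{X}(z)=\begin{pmatrix} Iz & X \\ 0 & Iz \end{pmatrix} \qquad \text{and} \qquad
L_{X}(z)=\begin{pmatrix} Iz & 0 \\ X & Iz \end{pmatrix} \; .
\]
Direct multiplication gives
\[
R_{I-K}\,P\,L_{J-K^{-1}J}=z^{2}\begin{pmatrix} Iz & -K \\ -K^{-1}J & Iz \end{pmatrix} \; .
\]
With the quadratic multipliers $S=L_{K^{-1}J}R_{I-K}$ and $T=L_{J-K^{-1}J}R_{K}$, we therefore obtain
\[
S(z)P(z)T(z)=z^{3}\begin{pmatrix} Iz^{2} & 0 \\ 0 & Iz^{2}-\varepsilon^{2}J \end{pmatrix} \; ,
\]
whose Cauchy radius is $\varepsilon$, whatever the value of $m$.

\end{document}
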